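# The Cost of Executing Better Tests First in Probabilistic Decision Trees

Claude

*Autonomous unpublished manuscript*

**SUMMARY** A greedy method for decision tree design normally prefers a test to a garbled version of it. This paper determines how much that preference can cost when the tests are conditionally independent and each can be executed only once. The tree cost is the expected number of tests plus ρ times the expected loss, with losses in [0, 1]. A tree is called ordered if it never executes a test before one that is strictly more informative in Blackwell's sense. For arbitrary loss functions and three or more test outcomes, the worst ratio of the best ordered tree cost to the optimum is Θ(√ρ). For binary tests it is ρ^{1/4} up to logarithmic factors, and the lower bound already holds for the Hamming metric with a uniform prior. For N tests and unrestricted ρ, the worst ratio is √N up to a logarithmic factor. The lower bounds apply, even after optimal pruning, to every greedy method that uses a concave impurity measure and breaks ties in favor of the more informative test.

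**key words:** *decision tree, greedy method, pruning, comparison of experiments, statistical decision problem, worst case analysis*

## 1. Introduction

A probabilistic decision tree identifies a suitable action by executing noisy tests one after another. Ohta [1] gave an ε-approximate algorithm for designing such a tree, where the cost weights the expected loss by a parameter ρ. The algorithm tries every remaining test at a node, and its accelerated version discards some of them by means of a lower bound. The same paper points out that the greedy and pruning methods lacked an analysis like that of Garey and Graham [2] for deterministic tests.

There is an obvious further way to discard a test. Suppose that the outcome of a test s can be imitated by adding noise to the outcome of a test t. Since both take the same time, it seems safe to postpone s until t has been used. The usual greedy methods follow this rule implicitly. The rule loses nothing if the tests are deterministic, or if they can be repeated with independent outcomes. The model of [1], however, has tests that are noisy and cannot be usefully repeated. This paper asks how much the rule can lose in that model.

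It is known that something can be lost. Greenshtein [3] showed that a decision maker may strictly prefer to see the less informative of two experiments first; see also Whitmeyer and Williams [4]. These examples do not determine the worst case. Golovin, Krause and Ray [5] proved that natural greedy measures can be very poor, but their examples use deterministic tests, for which the rule itself is harmless. Positive results for noisy tests, such as [6] and [7], concern other objectives and depend on the amount of noise. As far as could be determined, the only general upper bound available for the present question is the factor ρ, obtained by executing no test [1, Lemma 1].

The following results are proved for the ratio between the best tree that obeys the rule and the optimal tree.

- The ratio is at most √(4 min(ρ, N) + 1), where N is the number of tests. With three outcomes and a suitable loss function, it can be √ρ/28 for every ρ ≥ 8.
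- For binary tests, the ratio is O(ρ^{1/4} log ρ). It can be Ω((ρ/log ρ)^{1/4}), even for the Hamming metric and a uniform prior.
- If the tests fall into w totally ordered families, the ratio is O(w + log N). With binary tests, a suitable loss and a large ρ, it can be both Ω(w/log w) and Ω(√(N/log N)).

Thus the exponent of ρ is exactly 1/4 for two outcomes and exactly 1/2 for three or more. The upper bounds concern the best tree obeying the rule, and are not guarantees for a particular greedy measure. The lower bounds in terms of ρ use tables exponentially large in a power of ρ. The last lower bound uses a table of polynomial size.

The bound for binary tests borrows an idea from the sample amplification of Axelrod, Garg, Sharan and Valiant [8], who hide samples drawn from an estimated distribution among genuine ones. Here the tests have different distributions and are read adaptively, so the error must be bounded per test read.

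## 2. Preliminaries

The model is that of [1]. One of K states u occurs with prior probability Q(u). A set 𝒯 of N tests is given. Test t has an outcome X_t in {0, …, b − 1} with conditional distribution P_t(·|u). These probabilities form the *table*. A decision tree has tests at its internal nodes and actions at its leaves. Action a incurs the loss d(u; a). The Hamming metric is the loss for which the actions are the states and every wrong action has loss 1.

**Assumption 1:** Given the state, the outcomes X_t are independent.

**Assumption 2:** No test appears twice on a path.

**Assumption 3:** 0 ≤ d(u; a) ≤ 1, and ρ > 1.

Let τ be the number of executed tests, W its expectation, and D the expected loss. The tree cost is

$$C=W+\rho D. \tag{1}$$

Its minimum is denoted by C_opt.

**Definition:** Following Blackwell [9], t *dominates* s, written t ⪰ s, if there is a stochastic matrix Γ such that

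$$P_s(y|u)=\sum_x P_t(x|u)\,\Gamma(y|x)\quad\text{for all }u,y. \tag{2}$$

Drawing y from Γ(·|X_t) is called *garbling*. We write t ≻ s if t ⪰ s holds and s ⪰ t does not. A tree is *ordered* if, at each node labeled s, every t ≻ s labels an ancestor of that node. The least cost of an ordered tree is denoted by C_ord. (end of definition)

Fix a *list* of 𝒯 in which t precedes s whenever t ≻ s. A set of tests is *closed* if, with each member s, it contains every t ≻ s. A *chain* is a set of tests any two of which are comparable under ⪰.

Random numbers may be used in constructing ordered trees. A randomized procedure is an average of deterministic trees, and one of these costs no more than the average.

The next two characteristics are standard consequences of garbling; compare DeGroot [10].

**Characteristic 1:** Suppose that a greedy method selects the unexecuted test maximizing the expected decrease of a concave function of the posterior, and breaks ties by the list. Then its tree is ordered, whatever stopping rule and pruning are used.

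Indeed, the posterior after a garbled outcome is a conditional average of the posteriors after the original outcome. By Jensen's inequality, t ⪰ s implies that t scores at least as well as s. Mutual information, the Gini index and the one-step decrease in expected loss are all measures of this kind.

**Characteristic 2:** If the tests are deterministic, or if they may be repeated with independent outcomes, then ordered trees attain the optimum.

To see this, replace each test by a maximal test dominating it and garble the outcome. In the deterministic case, an outcome that is needed again is simply reused.

We use Hoeffding's inequalities [11]. Let X̄ be the average of n independent 0–1 variables, and let μ = E X̄. A deviation of X̄ from μ by at least δ in a specified direction has probability at most exp(−2nδ²). Also,

$$\Pr\left(|\sqrt{\bar X}-\sqrt\mu|\ge\delta\right)\le 2e^{-n\delta^2}. \tag{3}$$

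Equation (3) follows from the relative entropy form of the inequality, because the binary relative entropy of x with respect to μ is at least (√x − √μ)².

## 3. Characteristics for Ordered Tree Design

The first lemma expresses what is special about binary tests. All tests dominating a given nontrivial test measure the same real parameter, so some of them can predict the distributions of others.

**Lemma 1:** Let b = 2, n = 2^ℓ with ℓ ≥ 15, M = 3n(ℓ + 1), and γ = 2112 (ln n)/n. Let s be a test whose distribution depends on the state, and let B consist of M tests dominating s. Then one can choose a set V ⊂ B of n tests, and estimates q̂_t ∈ [0, 1] for t ∈ V computed from the outcomes of B − V, with the following property. For every state u, with probability at least 1 − 4/n³,

$$(\hat q_t-q_t)^2\le\gamma\,q_t(1-q_t)\quad\text{for all }t\in V, \tag{4}$$

where q_t = P_t(1|u).

**Proof:** Rescale P_s(1|u) affinely to a parameter θ whose minimum over the states is 0 and whose maximum is 1. By Eq. (2), each q_t with t ∈ B is a nonconstant affine function of θ. Exchanging the two outcomes of t does not affect Eq. (4), so we may write

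$$q_t(\theta)=\alpha_t+\beta_t\theta,\qquad 1-q_t(\theta)=\alpha'_t+\beta_t(1-\theta),$$

where α_t, α′_t ≥ 0 and 0 < β_t ≤ 1.

Divide B into ℓ + 1 classes according to whether β_t lies in (2^{−i}, 2^{1−i}] for some i = 1, …, ℓ, or in (0, 1/n]. Some class contains at least 3n tests. Put δ² = 3(ln n)/n and σ = 4√2 δ. Then σ ≤ 1/5 and γ = 22σ².

We construct V and a compact set I ⊆ [0, 1] that contains the true θ with probability at least 1 − 4/n³. They will satisfy, for t ∈ V and θ, θ′ ∈ I,

$$\left|\sqrt{q_t(\theta)}-\sqrt{q_t(\theta')}\right|\le\sigma,\qquad \left|\sqrt{1-q_t(\theta)}-\sqrt{1-q_t(\theta')}\right|\le\sigma. \tag{5}$$

If the class is the last one, take any n of its tests as V and put I = [0, 1]. Both differences are then at most n^{−1/2} ≤ σ.

Otherwise take 3n tests from the class. Let H₀ consist of the n with the smallest α_t. Let H₁ consist of the n remaining ones with the smallest α′_t, and let V be the rest. Let X̄₀ be the fraction of ones in H₀ and X̄₁ the fraction of zeros in H₁, and denote their means by μ₀(θ) and μ₁(θ). Define I by

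$$\left|\sqrt{\bar X_i}-\sqrt{\mu_i(\theta)}\right|\le\delta\qquad(i=0,1).$$

Equation (3) gives the required probability.

Let β̄ be the slope of μ₀. For t ∈ V, the choice of H₀ gives μ₀(θ) ≤ 2q_t(θ) and β_t ≤ 2β̄. Therefore, for distinct θ, θ′ ∈ I,

$$\frac{\beta_t|\theta-\theta'|}{\sqrt{q_t(\theta)}+\sqrt{q_t(\theta')}}
\le\frac{2\sqrt2\,\bar\beta\,|\theta-\theta'|}{\sqrt{\mu_0(\theta)}+\sqrt{\mu_0(\theta')}}
=2\sqrt2\left|\sqrt{\mu_0(\theta)}-\sqrt{\mu_0(\theta')}\right|\le\sigma .$$

This is the first inequality of Eq. (5). The second follows in the same way from H₁.

Finally, let q̂_t be a value of q_t on I that is closest to the set {0, 1}. If I is empty, choose it arbitrarily. Suppose that the true θ is in I. Write q and q̂ for the true value and the estimate, and assume by symmetry that q ≤ 1/2.

If q̂ ≤ q, then Eq. (5) gives (q̂ − q)² ≤ 4σ²q ≤ 8σ²q(1 − q). Otherwise q̂ ≥ 1 − q ≥ 1/2, and hence √q ≥ √(1/2) − σ ≥ 1/2. Then q(1 − q) ≥ 3/16, and (q̂ − q)² ≤ 4σ² ≤ 22σ²q(1 − q). □

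**Lemma 2:** For real numbers S₁, …, S_k ≥ −1, put Z = Σ S_i and A = Σ S_i². Then

$$\min\Big\{\prod_i(1+S_i),\,2\Big\}\ge 1+Z-Z^2/4-8A. \tag{6}$$

**Proof:** Since 1 + Z − Z²/4 ≤ 2, the right side is at most 2, and it is negative if A > 1/4. If A ≤ 1/4, then |S_i| ≤ 1/2 and ln(1 + S_i) ≥ S_i − S_i². The product is then at least e^{Z−A} ≥ 1 + Z − A. □

**Lemma 3:** Suppose that 𝒯 is partitioned into w chains. For each k there is a closed set U_k of at most wk tests with the following property. For every prior and every real loss function, the best decision based on U_k has expected loss no larger than that of any tree of height at most k.

**Proof:** Let r(U) be the least expected loss of a decision based on U. It does not increase when a test is added to U, or when a member is replaced by a nonmember dominating it.

Sort each chain best first. Let U consist of the first k tests of each chain, taking the whole chain if it is shorter. We show by induction on k, for all tables, that a tree of height at most k has expected loss at least r(U).

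This is clear for a leaf. Suppose that the root is labeled t. Let U′ consist of the first k − 1 tests of each chain after t is deleted. Applying the induction hypothesis to each posterior at the sons of the root, we find that the expected loss is at least r(U′ ∪ {t}). The set U′ ∪ {t} either lies in U or does so after t is replaced by the k-th test of its chain. This completes the induction.

While some s ∈ U and t ∉ U satisfy t ≻ s, replace s by t. Each replacement moves a member forward in the list, so the process ends with a closed set U_k. □

## 4. Conversion into Ordered Trees

Throughout this section, W and D refer to an optimal tree, called the *reference tree*. We may assume that all its tests have distributions depending on the state. A node with any other test can be replaced by the cheapest of its subtrees.

### 4.1 Basic Algorithm

The algorithm walks down the reference tree. At a node labeled s, it *requests* s and follows the branch returned by the procedure below. The parameters are integers M ≥ n ≥ 1.

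```
Procedure Answer(s);
1. if s has been executed then
2.    if s is a proxy then declare a conflict else return X_s
3. else begin
4.    S := the unexecuted tests t with t ≻ s, in list order;
5.    if |S| < M then execute S and then s, and return X_s
6.    else begin
7.       B := the first M tests of S;  execute B in list order;
8.       select a set V of n tests in B, depending only on s and B;
9.       choose t uniformly from V and mark it as a proxy;
10.      return the garbling of X_t that imitates s
      end
   end.
```

The set B is a *batch*. From the time it is created, the members of V are *candidates* and its other members are *helpers*.

A call executes at most M tests. The order of execution is legal, since an unexecuted test strictly dominating a member of S is itself an earlier member of S. The batches are disjoint. They and their candidate sets are determined by the path followed in the reference tree.

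For the analysis, fix the state u. The *ideal run* answers a conflict at s with a fresh sample from P_s(·|u). Its *record* lists the answers, together with the helper outcomes of each batch when that batch is created. Let J_i be the position of the proxy in the i-th candidate set. We regard J₁, J₂, … as independent uniform numbers drawn in advance.

**Lemma 4:** In the ideal run, the record is independent of (J₁, J₂, …). Given the preceding record, a request for a candidate t is answered with distribution P_t(·|u). The sequence of answers has the same distribution as the sequence of outcomes in the reference tree.

**Proof:** Condition on all J_i. A request for a helper repeats an entry of the record. Every other entry is produced from a variable that has not yet been used for the record. This variable is the outcome of the test concerned, the outcome of a new proxy, or a fresh sample. Here Assumption 2 ensures that no test is requested twice.

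By Assumption 1 and Eq. (2), each such entry has the conditional distribution of the test it stands for, whatever the J_i are. This proves the first two statements. If only the answers are recorded, a requested helper outcome is also unused, and the same argument proves the third. □

**Algorithm 1:** Put n = M and follow the reference tree using Answer, until a leaf or a conflict is reached. At a leaf, take its action. At a conflict, do one of the following.

(a) Take an arbitrary action.

(b) Execute all remaining tests in list order, and take the action that the reference tree assigns to the true outcomes.

**Theorem 1:** For every table and loss function,

$$C_{\rm ord}\le\sqrt{4\min(\rho,N)+1}\;C_{\rm opt}. \tag{7}$$

**Proof:** Algorithm 1 agrees with the ideal run until the first conflict. Given the complete ideal record, each request is a conflict with probability at most 1/M, by Lemma 4. Thus a conflict occurs with probability at most W/M.

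The calls of Answer execute at most MW tests in expectation, and the runs without a conflict contribute at most D to the expected loss. Option (a) therefore costs at most

$$(M+\rho/M)W+\rho D.$$

Under option (b), the runs with a conflict contribute at most another D, because they take the action of the reference tree on the true outcomes. The cost is at most

$$(M+N/M)W+2\rho D.$$

For z ≥ 1, choose M with M(M − 1) ≤ z ≤ M(M + 1). Then (M + z/M)² = 4z + (M − z/M)² ≤ 4z + 1. Since √(4z + 1) ≥ 2, taking z = ρ and z = N proves Eq. (7). □

### 4.2 Efficient Method for Binary Tests

For binary tests, a conflict need not end the simulation. The missing outcome can be drawn from an estimate, and the substitution is hard to detect because its position is random.

**Algorithm 2:** Take n, M and the candidate sets from Lemma 1. Answer a conflict at t with a random bit whose probability of being 1 is q̂_t. If a leaf is reached within ⌊ρ/M⌋ requests, take its action. Otherwise stop after that many requests and take an arbitrary action.

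**Theorem 2:** There is an absolute constant c such that, for b = 2, ρ ≥ 2, and every table and loss function,

$$C_{\rm ord}\le c\,\rho^{1/4}(\ln\rho)\,C_{\rm opt}. \tag{8}$$

**Proof:** For ρ < 2⁶⁰, use Theorem 1. Otherwise let n be the power of two in [ρ^{1/4}, 2ρ^{1/4}).

Fix u, and let W_u and D_u be the conditional values of W and D. Let P be the distribution of the complete record in the ideal run. Let P′ be its distribution when conflicts are answered as in Algorithm 2 and the run is continued to a leaf. Expectations E refer to P.

Let P̂_t be the distribution on {0, 1} with mean q̂_t. If a test t is requested after becoming a candidate and is answered x, put λ_t = P̂_t(x)/P_t(x|u). For all other candidates put λ_t = 1.

Given the J_i, the probabilities of a record in the two runs differ only in the factors belonging to conflicts. Averaging over the independent J_i gives, on the support of P,

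$$\Lambda:=\frac{P'}{P}=\prod_B\Big(\frac1n\sum_{t\in V_B}\lambda_t\Big), \tag{9}$$

where V_B is the candidate set of the batch B.

Call a batch *good* if Eq. (4) holds for it. This is determined by the record as soon as the batch is created. Each request creates at most one batch, whose helper outcomes are independent of the preceding record. By Lemma 1, the P-probability that some batch is not good is at most 4W_u/n³.

For a good batch put

$$S_B=\frac1n\sum_{t\in V_B}(\lambda_t-1),$$

and for any other batch put S_B = 0. These sums are built up as the requests are answered. A request for a candidate t of a good batch adds (λ_t − 1)/n to one of them. By Lemma 4 and Eq. (4), this increment has conditional mean zero and conditional second moment

$$\frac{(\hat q_t-q_t)^2}{n^2q_t(1-q_t)}\le\frac{\gamma}{n^2}.$$

If q_t is 0 or 1, then q̂_t = q_t and the increment vanishes.

Put Z = Σ S_B and A = Σ S_B². Orthogonality of martingale increments gives

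$$EZ=0,\qquad EZ^2=EA\le\gamma W_u/n^2.$$

When all batches are good, Λ = Π(1 + S_B). Lemma 2 therefore yields

$$\sum_\omega\min\{P'(\omega),2P(\omega)\}=E\min\{\Lambda,2\}\ge1-\kappa W_u,\qquad \kappa=\frac{9\gamma}{n^2}+\frac8{n^3}, \tag{10}$$

where ω ranges over the records. Hence P′ is the sum of a measure bounded by 2P and a measure of mass at most κW_u.

For a record with τ requests that ends at action a, put

$$Y=\min\{2\rho,\;2M\tau+\rho\,d(u;a)\}.$$

Algorithm 2 pays at most Y on this record. Indeed, if τ ≤ ρ/M, it pays at most Mτ + ρd(u; a) ≤ 2ρ. If τ > ρ/M, it pays at most 2ρ < 2Mτ. By Eq. (10) and Lemma 4, its expected cost given u is at most

$$2EY+2\rho\kappa W_u\le(4M+2\rho\kappa)W_u+2\rho D_u .$$

Here M = O(n log n) and κ = O((log n)/n³). Averaging over u proves Eq. (8). □

### 4.3 Tables with Few Chains

**Theorem 3:** If 𝒯 is partitioned into w chains, then

$$C_{\rm ord}\le\max\{5w,\ \lceil\log_2N\rceil+1\}\,C_{\rm opt}. \tag{11}$$

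**Proof:** A single leaf is ordered, so assume that W ≥ 1. Put j* = ⌈log₂ N⌉.

For 0 ≤ j ≤ j*, consider the decision problem that charges ρd(u; a) for action a. If j < j*, add an action "continue" with charge w2^{j+1}. Cut the reference tree at depth 2^j, and label the cut internal nodes "continue". By Lemma 3, some rule based on U_{2^j} has expected charge at most

$$\rho D+w2^{j+1}\Pr(\tau>2^j).$$

For j = 0, 1, …, execute the unexecuted tests of U_{2^j} in list order and apply this rule, until an ordinary action is taken. The resulting tree is ordered. Its cost is at most w plus the sum of the expected charges, since each "continue" pays for the next set.

The sum of 2^{j+1} over the j with 2^j < τ is at most 4τ. The cost is thus at most w + 4wW + (j* + 1)ρD, which proves Eq. (11). □

## 5. Worst Case Tables

Each table below has g *groups* of tests. A group consists of m *strong* tests and one *weak* test, which they all strictly dominate. The weak test has a *lucky* outcome, whose probability is at most 1/m in every state. A good tree tries the weak tests first, in the spirit of the classical rule of checking the least likely condition of a conjunction first.

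An ordered tree must execute m strong tests before each weak test. Consequently, for any prior,

$$E[\text{number of lucky weak outcomes}]\le E[\tau]/m^2. \tag{12}$$

**Theorem 4:** For every b ≥ 3 and ρ ≥ 8, there are a table and a 0–1 loss function for which C_ord ≥ (√ρ/28) C_opt.

**Proof:** Put m = ⌊√(ρ/2)⌋ and g = ⌈8m ln ρ⌉. The state consists of independent uniform bits f_c and z_{c,1}, …, z_{c,m} for each group c.

The j-th strong test of group c returns 2 with probability f_c/m, and otherwise returns z_{c,j}. The weak test returns the lucky outcome 2 with probability f_c/m, and otherwise returns 0. It is obtained from a strong test by merging the outcomes 0 and 1. The domination is strict because the weak test does not depend on the bits z_{c,j}.

An action names a group c and a string of m bits. Its loss is 0 if f_c = 1 and the string is (z_{c,1}, …, z_{c,m}), and is 1 otherwise.

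Consider the tree that tries the groups in turn. It executes the weak test and, if this is lucky, the m strong tests. If none of these returns 2, it stops with a correct action. A trial uses 3/2 tests on average, and succeeds with probability

$$\frac1{2m}\Big(1-\frac1m\Big)^m\ge\frac1{8m}.$$

Therefore W ≤ 12m and D ≤ e^{−g/(8m)} ≤ 1/ρ. It follows that C_opt ≤ 12m + 1.

Now take an ordered tree and a leaf reached without a lucky weak outcome. Suppose that its action names group c. If some strong test of c is unexecuted or has returned 2, the corresponding bit z_{c,j} is still uniform. Otherwise no test of c has returned 2, and the posterior probability of f_c = 1 is at most 1/2. In both cases the posterior loss is at least 1/2.

Equation (12) gives D ≥ (1 − W/m²)/2. Since ρ ≥ 2m², the cost is at least W + 2m²D ≥ m². The ratio is thus at least m/13. Finally, m ≥ (2/3)√(ρ/2), which gives the stated bound. □

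A binary test has no room for a private bit such as z_{c,j}. The next construction uses instead the small statistical advantage of m + 1 observations over m. It also uses tests that reveal the state only when addressed by a valid solution, a device similar to the cheat sheets of Aaronson, Ben-David and Kothari [12].

**Theorem 5:** For all sufficiently large ρ, there is a table with b = 2 and a uniform prior such that, for the Hamming metric,

$$C_{\rm ord}=\Omega\big((\rho/\ln\rho)^{1/4}\big)\,C_{\rm opt}.$$

**Proof:** Put

$$k=\lceil\ln\rho\rceil,\quad m=\big\lfloor(\rho/(24k))^{1/4}\big\rfloor,\quad r=576m^2k,\quad g=4mr,\quad h=rm^2/24 .$$

Assume that ρ is large enough that m ≥ 2. Note that h is an integer and h ≤ ρ.

The state u is uniform on {0, 1}^g. A strong test of group c returns 1 with probability 1 − u_c/m. The weak test returns the lucky outcome 1 with 1/m times this probability. It is a garbling of a strong test. The converse fails, because both weak outcomes are possible in every state, whereas the strong outcome 0 is possible only when u_c = 1.

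Put λ = 1 − 1/m and π_j = λ^j/(1 + λ^j). Since 1/4 ≤ λ^m ≤ 1/e,

$$\Delta:=\pi_m-\pi_{m+1}=\frac{\lambda^m}{m(1+\lambda^m)(1+\lambda^{m+1})}\ge\frac1{8m}.$$

By Hoeffding's inequality, a sum of r independent bits deviates from its mean by at least Δr/3 in a specified direction with probability at most

$$e^{-2r\Delta^2/9}\le\rho^{-2}. \tag{13}$$

Call a set F of r groups *clean* if Σ_{c∈F} u_c ≤ (π_m − 2Δ/3)r. For every set F of r groups and every i ≤ g, add a *lock* test. It returns u_i if F is clean, and returns 0 otherwise.

We first bound the optimum. Execute all weak tests, and then the strong tests of every lucky group. A group *passes* if all its m + 1 outcomes are 1. The groups pass independently, each with probability at least 1/(2m). By the Chernoff bound, at least r pass, except with probability at most e^{−r/4} ≤ ρ^{−2}.

Choose r passing groups as F. Given the outcomes, their bits are independent with mean π_{m+1}. By Eq. (13), F is clean except with probability at most ρ^{−2}. Its g lock tests then reveal u. This tree has W ≤ 3g and D ≤ 2ρ^{−2}, so C_opt ≤ 4g.

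Next take an ordered tree. Its *blind run* follows the tree for at most h tests, using the true strong and weak outcomes but answering every lock test with 0.

Given a history of the blind run, the bits u_c are independent. A strong outcome 1 multiplies the odds of u_c = 1 by λ, and so does a lucky weak outcome. All other outcomes can only increase these odds. Hence the posterior mean of u_c is at least π_{m+1} for a lucky group, and at least π_m for any other group.

The blind run has at most h/m² = r/24 lucky outcomes in expectation, as in Eq. (12). It therefore has more than r/3 with probability at most 1/8. At any history with at most r/3 lucky outcomes, every set F satisfies

$$E\Big[\sum_{c\in F}u_c\;\Big|\;\text{history}\Big]\ge(\pi_m-\Delta/3)r .$$

By Eq. (13), the set addressed by the next lock test is clean with conditional probability at most ρ^{−2}. Thus the blind run and the true run agree for the first h tests, except with probability at most 1/8 + hρ^{−2} ≤ 1/4.

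It remains to bound the success of the blind run. Every outcome vector of a group is at least λ^{m+1} ≥ 1/8 times as likely under u_c = 1 as under u_c = 0. Even with all strong and weak outcomes, the best guess of u_c is therefore wrong with probability at least 1/16. By independence, the blind run identifies u with probability at most (15/16)^g ≤ 1/4.

With probability at least 1/2, the true run thus executes more than h tests or takes a wrong action. Since h ≤ ρ, its cost is at least h/2. The ratio is at least h/(8g) = m/768. □

The final table has polynomial size, with ρ written in binary.

**Theorem 6:** For every m ≥ 2, there are a table with b = 2, a 0–1 loss function and a weight ρ for which C_ord ≥ (m/7) C_opt. The numbers of states, actions and chains are O(m log m), and N = O(m² log m).

**Proof:** Put g = ⌈m ln m⌉ + 1 and ρ = g m^{m+2}. The states are 0, 1, …, g, with Q(0) = 1/2 and Q(c) = 1/(2g) for c ≥ 1. The actions are 1, …, g. The loss is 1 if the action equals the state, and 0 otherwise.

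A strong test of group c returns 1 with probability 1/m if u = c, and with probability 1 otherwise. The weak test returns the lucky outcome 1 with 1/m times this probability. Domination is strict for the same reason as in Theorem 5, and each group is a chain.

Execute the weak tests in turn until one is lucky or all have been used. Let c be the last group tried, and execute its strong tests. If they all return 1, take action c. Otherwise u = c is certain, and any other action has no loss. This tree has W ≤ 2m + 1 and

$$D\le\frac{m^{-m}}{2g}\left[\frac1{m^2}\sum_{c\ge1}\Big(1-\frac1m\Big)^{c-1}+\Big(1-\frac1m\Big)^{g-1}\right]\le\frac{m^{-m-1}}{g}.$$

Hence C_opt ≤ 3m + 1.

For an ordered tree, let W₀ be the expected number of tests in state 0. By Eq. (12), in this state the tree reaches a leaf without a lucky outcome with probability at least 1 − W₀/m². Such a leaf, labeled a, is at least m^{−m} times as likely in state a as in state 0. Therefore

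$$C\ge\frac{W_0}2+\frac{\rho\,m^{-m}}{2g}\Big(1-\frac{W_0}{m^2}\Big)=\frac{m^2}2 .$$

The ratio is at least m²/(6m + 2) ≥ m/7. □

Thus the dependence on N in Theorem 1 is optimal up to a factor O(√(log N)), and the dependence on w in Theorem 3 is optimal up to a factor O(log w).

## 6. Conclusion

This paper determines the worst case cost of executing better tests first, for conditionally independent tests that can each be used once. Over all tables and loss functions with values in [0, 1], the ratio to the optimum is Θ(√ρ) for b ≥ 3. For b = 2, it lies between Ω((ρ/log ρ)^{1/4}) and O(ρ^{1/4} log ρ).

The lower bounds hold for every ordered tree. They therefore cannot be avoided by choosing a better concave impurity measure in Characteristic 1, or by pruning afterwards. They also show that a branch-and-bound algorithm such as that of [1] would lose its ε-guarantee if it skipped dominated tests.

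Three questions remain. For the Hamming metric and a fixed b ≥ 3, the present bounds only place the exponent between 1/4 and 1/2. The exact logarithmic factor for binary tests is undetermined. Finally, it is not settled here whether the term log N in Theorem 3 is necessary, even for a single chain.
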